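\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\avg}{\operatorname{avg}}

\title{Top-$k$ Selection with Size-Free Hybrid Gradients\\ and an Optimal Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture-of-experts layers and rerankers score $m$ items and evaluate only $k$ of them. Gong, Sun and Li train such models with a hybrid of a policy gradient and a supervised gradient. They prove an $O(1/\sqrt T)$ rate whose constant grows like $m^2k^4$, and they control the error floor for the dense objective through a logit margin. We improve the rate to $O(T^{-2/3})$, with a constant independent of both $m$ and $k$ and with no margin. For their surrogate objective, the tool is an exact derivative formula for sampling without replacement. It gives an unbiased policy gradient of bounded norm and needs no extra item evaluations. For the dense objective, we reach a floor $\cE_k(p)^2\le 1/k$ that is an explicit function of the selection probabilities $p$. This floor is optimal up to a constant for every $p$, among all algorithms that inspect $k$ items of each sampled example.
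\end{abstract}

\section{Introduction}\label{sec:intro}

Many language model components combine the outputs of a few items chosen from a large pool. On an example $(x,y)\in\mathcal D$, a \emph{selection module} $\theta$ assigns scores $z_1,\dots,z_m$ to the items, and a \emph{prediction module} $\phi$ maps item $i$ to an output $h_i\in\R^d$. We write $w=(\theta,\phi)$ and usually suppress the dependence on $w$ and $(x,y)$. For $S\subseteq[m]$, let
\[
q_i^S=\frac{e^{z_i}}{\sum_{j\in S}e^{z_j}},\qquad f_S=\sum_{i\in S}q_i^Sh_i,\qquad \ell_S=\cL(y,f_S),
\]
with $f_\emptyset=0$, and let $p=q^{[m]}$. Fix $1\le k<m$. Gong, Sun and Li \cite{gong} study the \emph{true objective} $F$ and the \emph{surrogate} $J$,
\begin{equation}\label{eq:obj}
F(w)=\E_{(x,y)}\,\ell_{[m]},\qquad J(w)=\E_{(x,y)}\,\E_I\,\ell_I .
\end{equation}
Here $(x,y)$ is uniform on $\mathcal D$, and $I$ consists of $k$ draws without replacement from $\mathrm{softmax}(z/\tau)$. Their update adds $\lambda\in[0,1]$ times a REINFORCE term to the supervised gradient $\nabla\ell_I$. Their main theorem \cite[Theorem 4.1]{gong} states that
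\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla J(w_t)\|^2\le\frac{2\beta(J(w_0)-J^*)+2\sigma_S^2+2\lambda^2\sigma_P^2}{\sqrt T}+3(1-\lambda)^2R_{\max}^2,
\end{equation}
and that the analogous bound holds for $F$ with last term $3(\epsilon+(1-\lambda)R_{\max})^2$. The constants are the smoothness $\beta$, the supervised and policy variances $\sigma_S^2$ and $\sigma_P^2$, a bound $R_{\max}$ on the policy gradient, and a bound $\epsilon$ on $\|\nabla J-\nabla F\|$.

These bounds are weakest for large pools, where sparsity matters most. The bound on $\sigma_P^2$ is of order $m^2k^4$, and $\beta$ is only shown to be finite. Lowering $\lambda$ trades this variance for a bias. The bound on $\epsilon$ requires a margin $\gamma$ between the $k$-th and $(k+1)$-th scores on every example at every iterate, and it is of order $mk^2(m-k)(e^{-\gamma}+e^{-\gamma/\tau})$. We ask which of these costs are forced by evaluating only $k$ items.

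\textbf{Contributions.} Given $T$ examples and $k$ items per example, the two modes of our algorithm return points with
\[
\E\|\nabla J(\hat w)\|^2=O(T^{-2/3})\qquad\text{and}\qquad\E\|\nabla F(\hat w)\|^2=O(T^{-2/3}+\bar\cE^2),
\]
respectively (Theorem~\ref{thm:main}). The constants do not depend on $m$, $k$ or $|\mathcal D|$, and there is no margin and no $\lambda$. The first bound rests on unbiased gradient and Hessian estimators for $J$ whose second moments do not grow with $m$ or $k$. In the second, $\bar\cE$ is an average of an explicit quantity $\cE_k(p)\le k^{-1/2}$. We prove for every $p$ that the floor $\cE_k(p)^2$ cannot be improved by more than a constant factor (Theorem~\ref{thm:lower}). We also show that the estimator of \cite{gong} does not have these variance and bias properties (Proposition~\ref{prop:examples}).

\section{Related Work}\label{sec:related}

\textbf{Gradients of subset objectives.} Kool et al.\ \cite{kool} express the probability of a set drawn without replacement as an integral over a threshold, and we start from that representation. Their estimators target expectations of functions of one item. Specialized policy gradients exist for ranking metrics \cite{oosterhuis}, two-stage retrieval \cite{kiyohara} and best-of-$K$ rewards \cite{jolly}; the last also works with the joint law of a sample and its threshold. For \emph{independent} inclusions, writing a derivative through marginal contributions is the Margulis--Russo formula \cite{russo}. The same idea underlies difference rewards \cite{wolpert} and derivative estimators for multilinear extensions \cite{hassani}. Lemma~\ref{lem:exchange} is an analogue for sets of fixed size. To our knowledge, this identity and the moment bounds we derive from it are new.

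\textbf{Sparse estimates of a dense mixture.} StaVER \cite{staver} averages experts drawn with replacement. We use Horvitz--Thompson weights with the inclusion probabilities of Fearnhead and Clifford \cite{fearnhead}, realized by pivotal sampling \cite{deville,srinivasan}. This sparsifier is known, and Weare and Webber \cite{weare} prove tail bounds for it of the kind in \eqref{eq:tail}. What we add is that it attains the best stationarity floor among all sparse training algorithms, including adaptive and nonlinear ones. Our lower bound uses Shamir's secret sharing \cite{shamir}. Error floors for linear prediction from few attributes appear in \cite{bullins}.

\textbf{Nested stochastic optimization.} Minimizing $F$ is a conditional stochastic optimization problem. With $k$ inner samples from a fixed distribution, Hu et al.\ \cite{hu20} obtain a floor $O(1/k)$. Our floor is at most of this order and is far smaller when $p$ is concentrated. Other methods lower the floor with more resources: many inner samples on some examples \cite{hu21}, higher-order smoothness \cite{he}, or stored estimates for each example at a cost growing with $|\mathcal D|$ \cite{jiang}. Our outer loop is SPIDER \cite{fang}, with gradient differences for $J$ estimated through Hessians as in \cite{shen,hassani}. The exponent $2/3$ comes from that technique. The work here lies in making its constants independent of $m$ and $k$.

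\section{Objectives and Size-Free Gradients}\label{sec:method}

We construct estimators for $J$ in Section~\ref{sec:surrogate} and for $F$ in Section~\ref{sec:true}. Section~\ref{sec:alg} gives the training loop.

\subsection{Surrogate Objective and Leave-One-Item-Out Gradients}\label{sec:surrogate}

Give item $i$ an independent exponential clock of rate $r_i=e^{z_i/\tau}$. By memorylessness, the first $k$ clocks to ring form a set $I$ with the law in \eqref{eq:obj}. Let $\kappa$ be the time of the next ring, which is known without evaluating any item. For $|S|\le k$ and $i\in S$, define
\[
R_S=\sum_{j\notin S}r_j,\qquad u_{i,S}=\nabla\log\frac{r_i}{R_S},\qquad \psi_i=\psi(r_i\kappa),\qquad\psi(\xi)=\frac{\xi}{e^\xi-1}\in(0,1).
\]
For any family $a_S$ indexed by sets, write $\delta_ia_S=a_S-a_{S\setminus i}$, with $w$ and $\kappa$ held fixed. Our gradient estimator is $G_I$, where
\begin{equation}\label{eq:G}
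G_S=\underbrace{\sum_{i\in S}\psi_i\,u_{i,S}\,\delta_i\ell_S}_{\text{policy gradient}}+\underbrace{\nabla\ell_S}_{\text{supervised gradient}}.
\end{equation}
Each item is credited with the change in loss caused by removing it. This change is $O(q_i^I)$, and the weights $q_i^I$ sum to one, so the policy term is bounded for all $m$ and $k$.

The same construction gives second derivatives. Let $D$ be the derivative in a direction $v$ with $I$ and $\sigma=R_I\kappa$ held fixed, and set
\begin{equation}\label{eq:H}
H_w(v)=DG_I+\sum_{j\in I}\psi_j\,\langle u_{j,I},v\rangle\,\delta_jG_I .
\end{equation}
Lemmas~\ref{lem:G} and~\ref{lem:H} show that $G_I$ is unbiased for $\nabla J$, and that $H$, taken at a uniform point of a segment, is unbiased for the change of $\nabla J$ along that segment.

\textbf{Implementation.} With $\mathrm{SG}$ denoting stop-gradient, $G_I$ is the gradient of
\[
\ell_I+\sum_{i\in I}\mathrm{SG}(\psi_i\,\delta_i\ell_I)\log(r_i/R_I).
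\]
This takes $k+1$ evaluations of $\cL$ on the $k$ cached outputs, and no sum over the $k!$ orderings of $I$. Computing $H$ takes $O(k^2)$ such evaluations and a Hessian--vector product through the same $k$ items.

\subsection{True Objective and Pivotal Sampling}\label{sec:true}

For a positive probability vector $p$, let $\zeta>0$ be the unique solution of $\sum_i\min\{1,p_i/\zeta\}=k$. Define
\begin{equation}\label{eq:E}
\pi_i=\min\{1,p_i/\zeta\},\qquad V=\sum_i\pi_i(1-\pi_i),\qquad \cE_k(p)=\zeta\min\{V,\sqrt V\}.
\end{equation}
Pivotal sampling rounds $\pi$ to the indicator of a set. While two coordinates are fractional, it moves mass between them until one reaches $0$ or $1$, choosing the direction at random so as to preserve means. The sum is constant, each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. The resulting set $I$ therefore has $|I|=k$, $\Pr(i\in I)=\pi_i$, and nonpositively correlated indicators.

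We compute $\pi$ from $p(\bar w)$ at an \emph{anchor} $\bar w$ and draw $I$ in this way. With $I$ and $\pi$ held fixed, we use
\begin{equation}\label{eq:Ghat}
\hat f(w)=\sum_{i\in I}\frac{p_i(w)}{\pi_i}h_i(w),\qquad \hat G(w)=\nabla_w\,\cL(y,\hat f(w)).
\end{equation}

\subsection{Training Procedure}\label{sec:alg}

Algorithm~\ref{alg:main} has one mode for each objective. Every copy of an estimator uses a fresh uniform example and a fresh set of $k$ items. The algorithm draws at most $2n^3\le T$ examples.

\begin{algorithm}[h]
\caption{Training with Size-Free Gradients}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$, budget $T\ge2$, mode $J$ or $F$. Set $n=\lfloor(T/2)^{1/3}\rfloor$.
\For{$t=0,\dots,n^2-1$}
\If{$n$ divides $t$}
\State $\bar w\gets w_t$
\State $g_t\gets$ mean of $n^2$ copies of $G_I$ (mode $J$) or $\hat G$ (mode $F$) at $w_t$
\Else
\State $v\gets w_t-w_{t-1}$
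\State Mode $J$: $g_t\gets g_{t-1}+{}$mean of $n$ copies of $H_{w_{t-1}+\alpha v}(v)$, each with its own $\alpha\sim\mathrm{Unif}[0,1]$
\State Mode $F$: $g_t\gets g_{t-1}+{}$mean of $n$ copies of $\hat G(w_t)-\hat G(w_{t-1})$, both terms sharing $(x,y,I)$
\EndIf
\State $w_{t+1}\gets w_t-g_t/(n\|g_t\|)$, with no move if $g_t=0$
\EndFor
\State \textbf{Output:} $\hat w=w_t$, with $t$ uniform among the $\lceil n^2/2\rceil$ indices of smallest $\|g_t\|$
\end{algorithmic}
\end{algorithm}

\section{Convergence Guarantees}\label{sec:theory}

We state the assumptions and theorems here and prove them in Appendices~\ref{app:method} and~\ref{app:theory}.

\begin{assumption}[Loss]\label{ass:loss}
For every $y$, both $\cL(y,\cdot)$ and its gradient are $C$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[Model]\label{ass:model}
The iterates lie in an open convex set $\Omega$. On $\Omega$, for every example and item, $\|h_i\|,\|\nabla h_i\|,\|\nabla z_i\|\le C$, and $\nabla h_i$ and $\nabla z_i$ are $C$-Lipschitz.
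\end{assumption}

These are the hypotheses of \cite{gong} with the margin removed and the constants named. In particular, smooth modules with iterates in a compact set satisfy Assumption~\ref{ass:model}. Each bound concerns one item: a linear router has $\|\nabla z_i\|=\|x\|$ for every $m$. We write $\lesssim$ for an inequality up to a factor that depends \emph{only on $C$ and $\tau$}.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:model} hold. For all $1\le k<m$ and $T\ge2$, Algorithm~\ref{alg:main} satisfies
\begin{align}
\E\|\nabla J(\hat w)\|^2&\lesssim T^{-2/3}&&\text{in mode }J,\label{eq:newJ}\\
\E\|\nabla F(\hat w)\|^2&\lesssim T^{-2/3}+\bar\cE^2&&\text{in mode }F,\label{eq:newF}
\end{align}
where $\bar\cE^2\le1/k$ is the expected average of $\bigl(\E_x\,\cE_k(p(\bar w))\bigr)^2$ over the anchors $\bar w$.

Plain SGD with one example per step and step size $T^{-1/2}$, using $G_I$ or $\hat G$ (anchored at the current iterate), satisfies respectively
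\begin{equation}\label{eq:sgd}
\frac1T\sum_{t<T}\E\|\nabla J(w_t)\|^2\lesssim T^{-1/2},\qquad\frac1T\sum_{t<T}\E\|\nabla F(w_t)\|^2\lesssim T^{-1/2}+\bar\cE^2 .
\end{equation}
\end{theorem}

If $\|\nabla J-\nabla F\|\le\epsilon$ along the trajectory, then \eqref{eq:newJ} also gives $\E\|\nabla F(\hat w)\|^2\lesssim T^{-2/3}+\epsilon^2$. A single run in mode $J$ thus improves both bounds of \cite{gong}. Mode $F$ improves the floor as well. Let $\rho_j$ be the mass of $p$ outside its $j$ largest entries. Lemma~\ref{lem:tail} shows that
\begin{equation}\label{eq:tail}
\cE_k(p)\le\min\Bigl\{2\rho_k,\ \min_{0\le j<k}\frac{\rho_j}{\sqrt{k-j}}\Bigr\}\le\frac1{\sqrt k}.
\end{equation}
With a margin $\gamma$, each entry outside the top $k$ is at most $e^{-\gamma}/k$. Hence $\cE_k(p)\le2(m-k)e^{-\gamma}/k$, which is smaller than the bound on $\epsilon$ in \cite{gong} by a factor of order at least $mk^3$. For a power law $p_i\propto i^{-s}$ with $s>1$, the margin vanishes as $k$ grows, yet $j=\lfloor k/2\rfloor$ gives $\cE_k(p)=O_s(k^{1/2-s})$.

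To state optimality, call an algorithm \emph{$k$-sparse} if it draws at most $T$ independent uniform examples and inspects at most $k$ items for each draw. It knows the loss and the selection module. It may choose items adaptively and use unlimited memory and computation. An inspection reveals the whole function $w\mapsto h_i(w)$ on that example, and inspections are its only access to the prediction module. Algorithm~\ref{alg:main} and the algorithm of \cite{gong} are both $k$-sparse.

\begin{theorem}[Optimality of the floor]\label{thm:lower}
Fix $1\le k<m$, a positive probability vector $p\in\R^m$, a budget $T$, and a randomized $k$-sparse algorithm. There is an instance whose selection probabilities are identically $p$ and on which the output satisfies
\[
\E\|\nabla F(\hat w)\|^2\ge\cE_k(p)^2/324 .
\]
The instance has $|\mathcal D|=T^2$ and $d\le18k^2+2$. It satisfies Assumptions~\ref{ass:loss} and~\ref{ass:model} with $\Omega=\R$ and an absolute constant $C$.
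\end{theorem}

On such instances $\bar\cE=\cE_k(p)$. The two theorems therefore match up to a constant factor, for every $p$, as soon as $T\ge\cE_k(p)^{-3}$.

\section{Separations on Synthetic Instances}\label{sec:examples}

Two small instances show why we change the estimator. Write $\mathrm P_w(I)$ for the probability of $I$ in \eqref{eq:obj}.

\begin{proposition}\label{prop:examples}
For each $k\ge2$, there are instances with $C\le3$ that have the following properties.
\begin{enumerate}
\item[(a)] At $\tau=1$ and $w=0$, the estimator $(\ell_I-b)\nabla\log\mathrm P_w(I)+\nabla\ell_I$ has variance at least $(k-1)/5$ for every baseline $b$ independent of $I$.
\item[(b)] For any given $\tau>0$, $J$ has a unique stationary point in $\Omega$, and $|\nabla F|\ge1/5$ at that point.
\end{enumerate}
\end{proposition}

\begin{proof}
Both instances have one example, a scalar $w$, and a special item $0$. We fix $k$ and let $M\to\infty$.

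(a) Let $\cL(y,\hat y)=\hat y$, $h_0=1$ and $z_0=\log(2M/k)$. Add $2M$ items with $h_i=0$ and $z_i=s_iw$, where half of the signs $s_i$ are $+1$ and half are $-1$. By symmetry, the estimator has mean $J'(0)=0$. At $w=0$, uniformly in $I$,
\[
\ell_I=\mathbf 1\{0\in I\}+o(1),\qquad\ell_I'=o(1),\qquad(\log\mathrm P_w(I))'=\sum_{i\in I\setminus0}s_i+o(1).
\]
The last relation holds for each ordering of $I$, and hence for their mixture. Given whether $0\in I$, the sampled signs are asymptotically independent and uniform, and there are at least $k-1$ of them. Also $\Pr(0\notin I)\to a=(k/(k+1))^k\in[1/e,1/2]$. The second moment is a quadratic in $b$ whose coefficients converge, the leading one to a positive limit. Its minimum thus converges to at least $(k-1)a(1-a)>(k-1)/5$.

(b) Let $p_0=1/2$, and add $M$ items with $p_i=1/(2M)$. Take $h_i=w+\mathbf 1\{i=0\}$ on $\Omega=(-2,2)$. Let the loss be $\hat y^2/2$ on $[-3,3]$, extended linearly. Then $F'(w)=w+1/2$ and $J'(w)=w+c$, where $c=\Pr(0\in I)+o(1)$ lies in $[0,1]$. This probability tends to $1$, $1-2^{-k}$ or $0$ according as $\tau<1$, $\tau=1$ or $\tau>1$. In each case $|c-1/2|\ge1/4-o(1)$.
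\end{proof}

\section{Conclusion and Limitations}

The set-level surrogate can be optimized without bias at a rate independent of $m$ and $k$. For the true objective, a budget of $k$ items per example leaves a floor of order exactly $\cE_k(p)^2$. As in the theorem of \cite{gong}, we treat one selection layer and assume that the iterates stay where the model is regular. We do not prove that the exponent $2/3$ is optimal for this class, and we report no experiments. The lower bound uses a large dataset, output dimension of order $k^2$, and a nonconvex loss that depends on $p$. It does not rule out smaller floors for special losses or for algorithms that revisit examples.

\begin{thebibliography}{99}\small
\bibitem{gong} X. Gong, J. Sun, T. Li. Principled top-$k$ selection for language models with hybrid gradients. arXiv:2610.04162, 2026.
\bibitem{kool} W. Kool, H. van Hoof, M. Welling. Estimating gradients for discrete random variables by sampling without replacement. ICLR, 2020.
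\bibitem{oosterhuis} H. Oosterhuis. Computationally efficient optimization of Plackett--Luce ranking models for relevance and fairness. SIGIR, 2021.
\bibitem{kiyohara} H. Kiyohara et al. Credit-assigned policy gradient for early stage retrieval in two-stage ranking. arXiv:2605.26385, 2026.
\bibitem{jolly} M. Jolly, M. Xavier. Rank-conditioned sample reuse for the Plackett--Luce best-of-$K$ objective. arXiv:2607.11146, 2026.
\bibitem{russo} L. Russo. On the critical percolation probabilities. Z. Wahrsch. Verw. Gebiete, 1981.
\bibitem{wolpert} D. Wolpert, K. Tumer. Optimal payoff functions for members of collectives. Adv. Complex Syst., 2001.
\bibitem{hassani} H. Hassani, A. Karbasi, A. Mokhtari, Z. Shen. Stochastic conditional gradient++. SIAM J. Optim., 2020.
\bibitem{staver} D. Liang, J. Zhang, R. Li, H. Yang. StaVER: A probabilistic formulation for stable routing in mixture-of-experts. arXiv:2612.31670, 2026.
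\bibitem{fearnhead} P. Fearnhead, P. Clifford. On-line inference for hidden Markov models via particle filters. J. R. Stat. Soc. B, 2003.
\bibitem{deville} J.-C. Deville, Y. Till\'e. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.
\bibitem{srinivasan} A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.
\bibitem{weare} J. Weare, R. J. Webber. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270.
\bibitem{shamir} A. Shamir. How to share a secret. Commun. ACM, 1979.
\bibitem{bullins} B. Bullins, E. Hazan, T. Koren. The limits of learning with missing data. NeurIPS, 2016.
\bibitem{hu20} Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS, 2020.
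\bibitem{hu21} Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.
\bibitem{he} L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.
\bibitem{jiang} W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. arXiv:2207.08540, 2022.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.
\end{thebibliography}

\appendix

\section{Method}\label{app:method}

\subsection{Gradient Derivation}

Fix an example and a segment $w_\alpha=w+\alpha v$, $\alpha\in[0,1]$, in $\Omega$. Let $\E_w$ denote expectation over the clocks at $w$, with the integrand also evaluated at $w$. Recall that $D=d/d\alpha$ with $I$ and $\sigma=R_I\kappa$ fixed.

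\begin{lemma}[Exchange identity]\label{lem:exchange}
Let $a_S(w,\kappa)$, for $|S|\in\{k-1,k\}$, be bounded continuous vector-valued functions. Suppose that for $|I|=k$ the map $\alpha\mapsto a_I(w_\alpha,\sigma/R_I(w_\alpha))$ is Lipschitz, uniformly in $\sigma>0$. Then
\[
\E_{w+v}[a_I]-\E_w[a_I]=\int_0^1\E_{w_\alpha}\Bigl[Da_I+\sum_{i\in I}\psi_i\langle u_{i,I},v\rangle\,\delta_ia_I\Bigr]d\alpha .
\]
\end{lemma}

\begin{proof}
The first ring outside a fixed set $I$ is exponential with rate $R_I$, and $I$ is selected exactly when all its clocks ring earlier. Hence $(I,\kappa)$ and $(I,\sigma)$ have the respective densities
\begin{equation}\label{eq:density}
\mu(I,\kappa)=R_Ie^{-R_I\kappa}\prod_{i\in I}(1-e^{-r_i\kappa}),\qquad\nu(I,\sigma)=e^{-\sigma}\prod_{i\in I}(1-e^{-\sigma r_i/R_I}).
\end{equation}
Differentiating gives $D\log\nu=\sum_{i\in I}\psi_i\langle u_{i,I},v\rangle$. The product $\nu a_I$ is Lipschitz in $\alpha$ with constant $O(e^{-\sigma})$. The fundamental theorem of calculus and Fubini's theorem therefore give the claim with $a_I$ in place of $\delta_ia_I$.

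It remains to show that $\E\sum_{i\in I}\psi_i\langle u_{i,I},v\rangle a_{I\setminus i}=0$. Fix $\kappa$ and a set $S$ of size $k-1$. For $I=S\cup\{i\}$ we have
\[
(1-e^{-r_i\kappa})\psi_i=r_i\kappa e^{-r_i\kappa},\qquad R_I+r_i=R_S,\qquad R_Iu_{i,I}=\frac1\tau\sum_{j\notin I}r_j(\nabla z_i-\nabla z_j).
\]
The total coefficient of $a_S(w,\kappa)$ is thus
\[
\sum_{i\notin S}\mu(S\cup\{i\},\kappa)\,\psi_i\langle u_{i,S\cup\{i\}},v\rangle=\frac{\kappa e^{-R_S\kappa}}\tau\prod_{l\in S}(1-e^{-r_l\kappa})\sum_{i,j\notin S}r_ir_j\langle\nabla z_i-\nabla z_j,v\rangle .
\]
The last sum vanishes by antisymmetry.
\end{proof}

\subsection{Selection Probabilities}

\begin{lemma}[Size of the floor]\label{lem:tail}
Inequality \eqref{eq:tail} holds.
\end{lemma}

\begin{proof}
Sort $p$ in decreasing order. For $0\le j\le k$, the relations $\sum_i\pi_i=k$ and $\pi_i\le p_i/\zeta$ give
\[
V\le\sum_{i\le j}(1-\pi_i)+\sum_{i>j}\pi_i=2\sum_{i>j}\pi_i-(k-j)\le\frac{2\rho_j}\zeta-(k-j).
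\]
For $j=k$ this reads $\zeta V\le2\rho_k$. For $j<k$ it gives $\zeta^2V\le2\rho_j\zeta-(k-j)\zeta^2\le\rho_j^2/(k-j)$. Finally, $\rho_0=1$.
\end{proof}

\section{Convergence Analysis}\label{app:theory}

\subsection{Problem Setup}

The lemmas in Appendix~\ref{app:lemmas} concern one example, and we abbreviate $\cL(y,\cdot)$ to $\cL$. Their conclusions pass to $J$ and $F$ by averaging. Bounds involving $D$ are stated for a unit direction $v$. They hold almost everywhere on each segment in $\Omega$, since the functions being differentiated are Lipschitz there. In particular, the estimator $H$ in Algorithm~\ref{alg:main} is almost surely defined.

We use four properties of $\psi$. The series $1/\psi(\xi)=1+\xi/2+\xi^2/6+\cdots$ and the identity $-\xi\psi'=\psi\cdot(\xi+\psi-1)$ give
\begin{equation}\label{eq:psi}
\psi\text{ is decreasing},\qquad\psi\le1,\qquad(1+\xi)^2\psi(\xi)\le6,\qquad0\le-\xi\psi'(\xi)\le\xi\psi(\xi)\le1 .
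\end{equation}

\subsection{Lemmas}\label{app:lemmas}

\begin{lemma}[Influence of items]\label{lem:influence}
For every $S\subseteq[m]$, with $q=q^S$:
\begin{enumerate}
\item[(a)] $\|\nabla\ell_S\|+\|D\nabla\ell_S\|\lesssim1$;
\item[(b)] $|\delta_i\ell_S|\le2C^2q_i$ and $\|\delta_i\nabla\ell_S\|\lesssim q_i$ for $i\in S$;
\item[(c)] $\sum_{i,j\in S,\,i\ne j}|\delta_j\delta_i\ell_S|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla q_i=q_i(\nabla z_i-\sum_{j\in S}q_j\nabla z_j)$, we have
\begin{equation}\label{eq:softmax}
\|\nabla q_i\|+\|D\nabla q_i\|\lesssim q_i .
\end{equation}
Summing over $i$ gives $\|\nabla f_S\|+\|D\nabla f_S\|\lesssim1$, and also $\|f_S\|\le C$. Part (a) follows from $\nabla\ell_S=\nabla f_S^\top\nabla\cL(f_S)$.

For (b), use $\delta_if_S=q_i(h_i-f_{S\setminus i})$, which also holds when $S=\{i\}$. It gives $\|\delta_if_S\|\le2Cq_i$ and $\|\delta_i\nabla f_S\|\lesssim q_i$. Now apply Assumption~\ref{ass:loss}.

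For (c), at most two indices $j$ have $q_j>1/3$. For each of them, (b) applied to $S$ and to $S\setminus j$ gives $\sum_{i\ne j}|\delta_j\delta_i\ell_S|\le4C^2$. As $\delta_j\delta_i=\delta_i\delta_j$, only the pairs with $q_i,q_j\le1/3$ remain. Put $f=f_S$ and $c_i=q_i(f-h_i)/(1-q_i)$, so that $\|c_i\|\lesssim q_i$. Then
\[
f_{S\setminus i}=f+c_i,\qquad f_{S\setminus\{i,j\}}=f+\frac{q_i(f-h_i)+q_j(f-h_j)}{1-q_i-q_j},
\]
and hence $\|f_{S\setminus\{i,j\}}-f-c_i-c_j\|\lesssim q_iq_j$. Smoothness gives
\[
|\cL(f+c_i+c_j)-\cL(f+c_i)-\cL(f+c_j)+\cL(f)|\le C\|c_i\|\|c_j\|.
\]
So $|\delta_j\delta_i\ell_S|\lesssim q_iq_j$ for these pairs, and $\sum_{i,j}q_iq_j=1$.
\end{proof}

\begin{lemma}[Bounded unbiased gradient]\label{lem:G}
We have $\E_w[G_I]=\nabla\,\E_w[\ell_I]$. For $|S|\le k$, the policy term of $G_S$ has norm at most $4C^3/\tau$, and $\|G_S\|\lesssim1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exchange} to $a_S=\ell_S$. The integrand is $\langle\E_{w_\alpha}G_I,v\rangle$, which is continuous in $\alpha$, and this proves unbiasedness. The vector $\nabla\log R_S$ is a convex combination of the $\nabla z_j/\tau$, so $\|u_{i,S}\|\le2C/\tau$. The norm bounds now follow from $\psi\le1$ and Lemma~\ref{lem:influence}(a,b).
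\end{proof}

\begin{lemma}[Gradient differences]\label{lem:H}
Let $w,w+v\in\Omega$, let $\alpha$ be uniform on $[0,1]$, and draw the clocks at $w+\alpha v$. Then
\[
\E\,H_{w+\alpha v}(v)=\E_{w+v}[G_I]-\E_w[G_I],\qquad\E\|H_{w+\alpha v}(v)\|^2\lesssim\|v\|^2 .
\]
Consequently $\|\nabla J(w+v)-\nabla J(w)\|\lesssim\|v\|$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to prove the norm bounds for a unit direction. Write $q=q^I$ and $\xi_i=r_i\kappa=\sigma r_i/R_I$.

\emph{The term $DG_I$.} We have $D\psi_i=\xi_i\psi'(\xi_i)\langle u_{i,I},v\rangle$, so $|D\psi_i|\lesssim1$ by \eqref{eq:psi}. Applying \eqref{eq:softmax} to the weights $r_j/R_I$ gives $\|Du_{i,I}\|\lesssim1$. Lemma~\ref{lem:influence}(a,b) then yields $\|DG_I\|\lesssim1+\sum_iq_i=2$, uniformly in $\sigma$. Thus Lemma~\ref{lem:exchange} applies to $a_S=G_S$, which proves the first claim.

\emph{The terms $\delta_jG_I$.} For distinct $i,j\in I$,
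\[
u_{i,I}-u_{i,I\setminus j}=\nabla\log\Bigl(1+\frac{r_j}{R_I}\Bigr)=\frac{\xi_j}{\sigma+\xi_j}u_{j,I}.
\]
Therefore
\[
\delta_jG_I=\delta_j\nabla\ell_I+\psi_ju_{j,I}\delta_j\ell_I+\sum_{i\in I\setminus j}\psi_iu_{i,I\setminus j}\,\delta_j\delta_i\ell_I+\frac{\xi_j}{\sigma+\xi_j}u_{j,I}\sum_{i\in I\setminus j}\psi_i\delta_i\ell_I .
\]
By Lemma~\ref{lem:influence}(b,c), the norms of the first three terms, summed over $j$, are $\lesssim1$. Hence
\[
\|H\|\lesssim1+Z,\qquad Z=\Bigl(\sum_{i\in I}\psi_iq_i\Bigr)\Bigl(\sum_{j\in I}\frac{\psi_j\xi_j}{\sigma+\xi_j}\Bigr).
\]

\emph{A pointwise bound on $Z$.} Let $\Psi=\sum_{i\in I}\psi_i\le k$. Items with larger scores have larger $q_i$ and smaller $\psi_i$. Chebyshev's sum inequality thus bounds the first factor by $\Psi/k$. For the second, use $\xi/(\sigma+\xi)\le(1+\xi)/(1+\sigma)$. By Cauchy--Schwarz and \eqref{eq:psi}, $(\sum_j\psi_j(1+\xi_j))^2\le6k\Psi$. So
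\begin{equation}\label{eq:Z}
Z^2\le\frac{6\Psi^3}{k(1+\sigma)^2}.
\end{equation}

\emph{Integration by parts.} Condition on $I$. The density of $\sigma$ is proportional to $\nu$ in \eqref{eq:density}, and $\partial_\sigma\log\nu=\Psi/\sigma-1$. Since $\nu$ vanishes at $0$ and at $\infty$, we get $\E[\Psi/\sigma]=1$. Let $A(\sigma)=\Psi^2/(1+\sigma)^2$. By \eqref{eq:psi}, $-\sigma\Psi'\le k$, and so
\[
-\sigma A'\le\frac{2k\Psi}{(1+\sigma)^2}+2A .
\]
The function $\partial_\sigma(\sigma\nu A)=\nu\,[(1+\Psi-\sigma)A+\sigma A']$ integrates to zero. It follows that
\[
\E[\Psi A]=\E[(\sigma-1)A-\sigma A']\le\E\Bigl[\frac{\Psi^2}{1+\sigma}+\frac{2k\Psi}{(1+\sigma)^2}\Bigr]\le3k\,\E[\Psi/\sigma]=3k .
\]
With \eqref{eq:Z} this gives $\E Z^2\le18$, which proves the second claim. The last claim follows from Lemma~\ref{lem:G} and Jensen's inequality.
\end{proof}

\begin{lemma}[Pivotal gradient]\label{lem:pivotal}
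Let $\bar w,w,w'\in\Omega$, with $w$ and $w'$ within distance $1$ of the anchor $\bar w$. Then
\[
\|\hat G(w)\|\lesssim1,\qquad\|\hat G(w)-\hat G(w')\|\lesssim\|w-w'\|,\qquad\|\E_I\hat G(w)-\nabla\ell_{[m]}(w)\|\lesssim\cE_k(p(\bar w)).
\]
\end{lemma}

\begin{proof}
Write $\bar p=p(\bar w)$, and suppose that $k-k'$ items have $\pi_i=1$. These always belong to $I$. The remaining items have total $\bar p$-mass $k'\zeta$, each has $\bar p_i/\pi_i=\zeta$, and exactly $k'$ of them are selected. Hence $\sum_{i\in I}\bar p_i/\pi_i=1$.

Since $\|\nabla\log p_i\|\le2C$, we have $p_i\le e^{2C}\bar p_i$ within distance $1$ of $\bar w$. Together with \eqref{eq:softmax}, this gives
\[
\|\nabla\hat f\|+\|D\nabla\hat f\|\lesssim\sum_{i\in I}p_i/\pi_i\le e^{2C},
\]
and the first two bounds follow by the chain rule.

Let $f=f_{[m]}$. Because $\E_I\nabla\hat f=\nabla f$,
\[
\|\E_I\hat G-\nabla\ell_{[m]}\|=\bigl\|\E_I\bigl[\nabla\hat f^\top(\nabla\cL(\hat f)-\nabla\cL(f))\bigr]\bigr\|\lesssim\E_I\|\hat f-f\|.
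\]
Put $X_i=\mathbf 1\{i\in I\}$. Then $\hat f-f=\sum_{i:\pi_i<1}(X_i-\pi_i)c_i$, where $c_i=p_ih_i/\pi_i$ satisfies $\|c_i\|\lesssim\zeta$. Since $\E|X_i-\pi_i|=2\pi_i(1-\pi_i)$, we get $\E\|\hat f-f\|\lesssim\zeta V$. The covariance matrix of $X$ has zero row sums and nonpositive off-diagonal entries, so the absolute values of its entries sum to $2V$. This gives $\E\|\hat f-f\|^2\lesssim\zeta^2V$. The two estimates together prove the third bound.
\end{proof}

\subsection{Convergence to the Surrogate and True Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=J$ and $b=0$ in mode $J$, and let $\Phi=F$ and $b=\bar\cE$ in mode $F$. By Lemmas~\ref{lem:H} and~\ref{lem:influence}(a), $\Phi$ is $\beta$-smooth on $\Omega$ with $\beta\lesssim1$. Since $\|f_S\|\le C$, any two values of $\Phi$ on $\Omega$ differ by at most $2C^2$. The bound $\bar\cE^2\le1/k$ follows from Lemma~\ref{lem:tail}.

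\emph{Tracking error.} Consider the $n$ steps that share an anchor $\bar w$. Each has length at most $1/n$, so their iterates lie within distance $1$ of $\bar w$. Let $g(w)$ be $\nabla J(w)$ in mode $J$, and $\E_{(x,y),I}\hat G(w)$ for this anchor in mode $F$. By Lemmas~\ref{lem:G}--\ref{lem:pivotal}, $g_t-g(w_t)$ is a martingale over these steps. Its initial value has second moment $\lesssim n^{-2}$. Each of its $n-1$ increments has second moment $\lesssim n^{-2}/n$. So $\E\|g_t-g(w_t)\|^2\lesssim n^{-2}$.

Put $e_t=g_t-\nabla\Phi(w_t)$, and let $\avg$ denote the average over $0\le t<n^2$. The bias bound of Lemma~\ref{lem:pivotal} gives
\begin{equation}\label{eq:track}
\E\avg\|e_t\|^2\lesssim n^{-2}+b^2 .
\end{equation}

\emph{Descent.} By smoothness,
\[
\Phi(w_{t+1})\le\Phi(w_t)-\frac{\|g_t\|}n+\frac{\|e_t\|}n+\frac\beta{2n^2}.
\]
Summing over the $n^2$ steps yields $\avg\|g_t\|\le(2C^2+\beta/2)/n+\avg\|e_t\|$ on every run. Each index eligible for output has $\|g_t\|\le2\avg\|g_t\|$, and at least half of the indices are eligible. By \eqref{eq:track},
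\[
\E\|\nabla\Phi(\hat w)\|^2\le8\,\E(\avg\|g_t\|)^2+4\,\E\avg\|e_t\|^2\lesssim n^{-2}+b^2 .
\]
As $n^{-2}\lesssim T^{-2/3}$, this proves \eqref{eq:newJ} and \eqref{eq:newF}.

\emph{Plain SGD.} Let $g_t$ now be the single-example estimator, let $b_t$ be its conditional bias, and let $\eta=T^{-1/2}$. Smoothness and the inequality $2\langle a,a+b_t\rangle\ge\|a\|^2-\|b_t\|^2$ give
\[
\E\Phi(w_{t+1})\le\E\Phi(w_t)-\frac\eta2\E\|\nabla\Phi(w_t)\|^2+\frac\eta2\E\|b_t\|^2+\frac{\beta\eta^2}2\E\|g_t\|^2 .
\]
Summing over $t$ and applying Lemmas~\ref{lem:G} and~\ref{lem:pivotal} proves \eqref{eq:sgd}.
\end{proof}

\subsection{Optimality of the Floor}

We first group the items so that any $k$ groups miss a part of $p$ whose Euclidean size is of order $\cE_k(p)$. We then hide one bit across the groups.

\begin{lemma}[Coarsening]\label{lem:blocks}
There is a partition of $[m]$ into $B$ blocks, with $k<B\le3k$, whose $\pi$-masses $b_1\ge\dots\ge b_B$ satisfy $\zeta^2\sum_{j>k}b_j^2\ge\cE_k(p)^2/36$.
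\end{lemma}

\begin{proof}
Start from singletons, and repeatedly merge two blocks of $\pi$-mass at most $1/3$. At the end, all blocks but at most one have mass above $1/3$. The masses sum to $k$, so $B\le3k$. Every mass is at most $1$. Some item has $\pi_i<1$, and its block has mass below $1$, so $B>k$.

A merged block has $b_j\le2/3$, and hence $b_j(1-b_j)\ge b_j/3$. This is at least a third of its items' contribution to $V$. With $U=\sum_{j>k}b_j=\sum_{j\le k}(1-b_j)$, we obtain
\[
V/3\le\sum_jb_j(1-b_j)\le2U .
\]
If $B=k+1$, then $\sum_{j>k}b_j^2=U^2\ge V^2/36$. Otherwise the blocks $k<j<B$ each have mass above $1/3$ and together carry at least $U/2$. In that case $\sum_{j>k}b_j^2\ge U/6\ge V/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the partition of Lemma~\ref{lem:blocks}, and let $M_j\ge\zeta b_j$ be the $p$-mass of block $j$. Set $r=\cE_k(p)/9\le1/9$. By Bertrand's postulate, choose a prime $Q$ with $B<Q\le2B$.

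\emph{Separated outputs.} Let $\mathcal P$ be the set of polynomials $P$ over $\mathbb F_Q$ of degree at most $k$ with $P(0)\in\{0,1\}$. Using the standard basis $(\mathbf e_{j,a})$ of $\R^{BQ}$, define
\[
c_P=\sum_{j=1}^BM_j\,\mathbf e_{j,P(j)} .
\]
Distinct polynomials in $\mathcal P$ agree at no more than $k$ points. Hence, for $P\ne P'$,
\[
\|c_P-c_{P'}\|^2\ge2\zeta^2\sum_{j>k}b_j^2\ge\cE_k(p)^2/18>(2r)^2 .
\]

\emph{The loss.} For $(a_1,a_2,c)\in\R\times\R\times\R^{BQ}$, let
\[
\cL(a_1,a_2,c)=a_1+r^2\sin(a_2/r)\,\Gamma(c),\qquad\Gamma(c)=\sum_{P\in\mathcal P}(-1)^{P(0)}\Bigl(1-\frac{\|c-c_P\|^2}{r^2}\Bigr)_+^2 .
\]
The summands of $\Gamma$ are continuously differentiable and have disjoint supports. Thus $|\Gamma|\le1$, $\|\nabla\Gamma\|\le4/r$, and $\nabla\Gamma$ is $12/r^2$-Lipschitz. Assumption~\ref{ass:loss} follows with an absolute constant. The output dimension is $d=2+BQ\le18k^2+2$.

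\emph{The data.} Draw a uniform bit $\omega$. For each of $T^2$ distinct inputs $x$, independently draw $P_x$ uniformly from the polynomials in $\mathcal P$ with $P_x(0)=\omega$. For an item $i$ in block $j$ and $w\in\R$, set
\[
z_i=\log p_i,\qquad h_i=(\cos w,\ \sin w,\ \mathbf e_{j,P_x(j)}).
\]
Assumption~\ref{ass:model} holds on $\R$. The dense output is $(\cos w,\sin w,c_{P_x})$, so the true objective depends only on $\omega$:
\[
F_\omega(w)=\cos w+(-1)^\omega r^2\sin\bigl((\sin w)/r\bigr).
\]
Write $s=\sin w$. Using $r^2\le1/2$ and $s^2\ge r^2\sin^2(s/r)$, we have for every $w$
\begin{equation}\label{eq:twopoint}
\frac{F_0'(w)^2+F_1'(w)^2}2=s^2+r^2(1-s^2)\cos^2(s/r)\ge\frac{s^2}2+r^2\cos^2(s/r)\ge\frac{r^2}2 .
\end{equation}

\emph{Indistinguishability.} The $T$ draws are distinct with probability at least $1-\binom T2/T^2\ge1/2$. Condition on any such sequence of draws. The algorithm then sees each $P_x$ at no more than $k$ nonzero points. By interpolation, the values at any $k$ distinct nonzero points are independent and uniform given $P_x(0)$. Each newly seen value is therefore uniform given $\omega$ and all earlier observations, even under adaptive choices. So $\hat w$ is independent of $\omega$ under this conditioning, and \eqref{eq:twopoint} gives
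\[
\E\,F_\omega'(\hat w)^2\ge\frac12\cdot\frac{r^2}2=\frac{\cE_k(p)^2}{324}.
\]
Some realization of $\omega$ and $(P_x)$ attains at least this average, and it is the required instance.
\end{proof}

\end{document}
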